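# EXACT SPLIT CONFORMAL PREDICTION UNDER A SIZE BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A conformal predictor that must respect a size budget has to choose its miscoverage level $\alpha$ from the calibration data and the test input. In existing methods, $\alpha$ is then no longer the probability of an error. We construct a polynomial-time predictor that satisfies $\mathbb P(Y\notin C\mid\alpha)=\alpha$ exactly, under exchangeability alone. It exceeds the budget with probability at most $\beta$, for every calibration set and every test input.

Only trivial predictors achieve $\beta=0$, and we determine the exact price of coming close. Let $\eta(x)$ be the conditional miscoverage of the largest score-threshold set within budget. With $n$ calibration points, a consistent estimate of $\eta$ and $\beta=e^{-\rho n}$, our level converges to $\max\{\eta(X),v_\rho\}$, where the floor $v_\rho$ solves an explicit Kullback–Leibler equation. Whatever the distribution, no valid predictor can asymptotically go below this floor. Inputs above the floor therefore pay nothing for an exponentially reliable budget.

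In finite samples and for small $\beta$, the optimal error in the level is $n^{-1/3}+\sqrt{\log(1/\beta)/n}$, up to logarithmic factors. Methods that are valid conditionally on a level-selection split cannot improve on $(\log(1/\beta)/n)^{1/3}$.

## 1 INTRODUCTION

Split conformal prediction (sCP) turns any score into a prediction set whose error probability is a prescribed number $\alpha$ (Vovk et al., 2005). The size of the set is whatever that level requires. In the *Tunable Prediction Set Size* (TPSS) problem, the user prescribes the size, and the method reports a level with each set.

Two approaches have been developed. Backward Conformal Prediction (Gauthier et al., 2025) and its refinement by Liu et al. (2026) use e-values. They meet the budget and control $\mathbb E[\mathbf 1\{Y\notin C\}/\alpha]$. Tunable-sCP (Anonymous, 2026), the starting point of this work, seeks to keep the rank-based validity of sCP. It selects the level on one half of the calibration data, calibrates on the other, and relaxes the budget to hold with probability tending to one. Its coverage equals $1-\mathbb E[\alpha]$ minus a correction term, which is estimated but not removed.

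Neither approach ensures that sets reported at level $0.05$ err five percent of the time. This leaves three questions. Can a data-dependent, input-specific level keep its exact meaning? How rarely can the budget then be exceeded? Is a second split the right way to achieve this?

**Contribution.** We answer these questions with *Ledger-sCP*. Each level has a betting account with a tiny initial capital, and the level is reported with probability equal to its total stake on the test input. Because no account can go into debt, an exactly valid conformal set almost never exceeds the budget. Because easy inputs fund all the accounts, only the lowest levels are affected by $\beta$. The paper proceeds as follows.

1. In Section 3, we explain where existing constructions fall short and derive an inequality that every valid method must satisfy.
2. In Section 4, we introduce Ledger-sCP and prove exact validity, size control, a finite-sample accuracy bound and a limit for its level.
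3. In Section 5, we show that this limit is optimal for every distribution and that the finite-sample rate is optimal up to logarithms. We also show that a second split can be polynomially worse.
4. In Section 6, we compare these guarantees with existing ones and credit the ideas we use.

Section 2 fixes notation. The proofs of the theorems are in the Appendix.

## 2 PRELIMINARIES

**Data and scores.** Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be the calibration data, and let $Z_0=(X_0,Y_0)$ be the test pair. We condition on the training data throughout. The score $s(x,y)\in\mathbb R$ and the budget function $\mathcal S(x)$ are therefore fixed. The size $|\cdot|$ is a measure on $\mathcal Y$.

**The budget set.** Let $H(x)$ be the union of all sets $\{y:s(x,y)\le q\}$ of size at most $\mathcal S(x)$. These sets are nested, so $|H(x)|\le\mathcal S(x)$. Define

$$B_i:=\mathbf 1\{Y_i\notin H(X_i)\},\qquad \eta(x):=\mathbb P(B_0=1\mid X_0=x).$$

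To exclude degenerate cases, we assume that one label inside $H(x)$ and one outside it can be chosen measurably in $x$.

**Valid tunable predictors.** A *tunable predictor* is a randomized map from $(Z_1,\dots,Z_n,X_0)$ to a level $\alpha\in[0,1]$ and a set $C\subseteq\mathcal Y$. It *overflows* if $C\not\subseteq H(X_0)$. A set that does not overflow meets the budget. For sets obtained by thresholding the score, the converse also holds.

**Definition 2.1.** A tunable predictor is *$\beta$-valid* if, under every i.i.d. law,

$$\mathbb P(Y_0\notin C\mid\alpha)\le\alpha\ \text{ almost surely},\qquad \mathbb P(\text{overflow})\le\beta .$$

Our lower bounds assume only this much. Ledger-sCP satisfies stronger forms of both conditions.

**The floor.** Let $\mathrm{kl}(p,v)$ be the Kullback–Leibler divergence between Bernoulli laws. For $v\in(0,1)$ and $\rho>0$, set

$$I(v):=\mathbb E\big[\mathrm{kl}(\eta(X_0),v)\,\mathbf 1\{\eta(X_0)<v\}\big],\qquad v_\rho:=\sup\{v\in(0,1):I(v)<\rho\}. \tag{1}$$

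The function $I$ is continuous and nondecreasing, tends to $0$ at $0$, and is strictly increasing where positive. Unless $\eta=1$ almost surely, $v_\rho$ is the unique solution of $I(v)=\rho$.

## 3 EXTENDING EXACT VALIDITY TO THE TPSS PROBLEM

**Why the rank level is not an error probability.** Consider binary classification in which the less likely label has probability $X\sim\mathrm{Unif}[0,1/2]$. Use the true probabilities in the score $1-p(y\mid x)$, with a budget of one label. At input $x$, the smallest sCP level that meets the budget converges to $\mathbb P(s\ge1-x)=x^2$. The resulting singleton errs with probability $x$. Even with a perfect model, the average reported level is $1/12$ and the error rate is $1/4$.

**Why the e-value guarantee is weaker.** The bound $\mathbb E[\mathbf 1\{Y_0\notin C\}/\alpha]\le1$ averages across levels. It allows the level $0.01$ to be reported on one percent of inputs with an error on every one of them.

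**What a second split provides.** One can learn a level function on one split and calibrate on the other, separately within each level set. Validity then holds conditionally on the first split. The following definition covers such methods.

**Definition 3.1.** A $\beta$-valid predictor is of *split type* if it first computes a possibly random object $R$ from the calibration data, then draws $\alpha$ using only $(R,X_0)$, and satisfies $\mathbb P(Y_0\notin C\mid R,\alpha)\le\alpha$ under every i.i.d. law.

**What validity requires.** Every solution obeys the following inequality.

**Lemma 3.2.** *For a $\beta$-valid predictor, an i.i.d. law and an event $E$ determined by $\alpha$,*

$$\mathbb E\big[\mathbf 1_E\,(\eta(X_0)-\alpha)\big]\le\beta. \tag{2}$$

*For a predictor of split type, $E$ may be determined by $(R,\alpha)$.*

*Proof.* We have $B_0\le\mathbf 1\{Y_0\notin C\}+\mathbf 1\{\text{overflow}\}$. Multiply by $\mathbf 1_E$ and take expectations. The right side is at most $\mathbb E[\mathbf 1_E\alpha]+\beta$. The left side equals $\mathbb E[\mathbf 1_E\eta(X_0)]$, because $B_0$ is independent of $E$ given $X_0$. □

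Reporting level $a$ thus acts as a bet that pays $a-B_0$, and its expected loss must be at most $\beta$ under every law. A gambler who starts with capital $\beta$ and never borrows meets this requirement automatically.

## 4 LEDGER-sCP: EXACT VALIDITY UNDER A SIZE BUDGET

### 4.1 METHODOLOGY

Fix $\beta\in(0,1)$ and a forecast $f:\mathcal X\to[0,1]$ of $\eta$, fitted on the training data. The forecast affects accuracy only. Write $N=n+1=n_1+n_2$ with $n_1,n_2\ge1$. The possible levels are $1/N,2/N,\dots,1$.

**The ledger.** The ledger reads a sequence $(x_1,b_1),\dots,(x_N,b_N)$ with $b_t\in\{0,1\}$. Each level $a<1$ starts with capital $W_0^a=W_0:=\beta N^{-4}$. At step $t$, after seeing $x_t$ but not $b_t$, it places a stake $k_t^a\ge0$. Its capital becomes

$$W_t^a=W_{t-1}^a+k_t^a(a-b_t). \tag{3}$$

*Earning stage ($t\le n_1$).* Let

$$\lambda^a(x):=\frac{(a-f(x))_+}{a(1-a)},\qquad \xi_j^a:=\lambda^a(x_j)(a-b_j).$$

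Level $a$ stakes

$$k_t^a=W_0\int_0^1 r\,\lambda^a(x_t)\prod_{j<t}(1+r\xi_j^a)\,dr \tag{4}$$

until its capital is at least $N^{-4}$. It is then *open* and stakes nothing more in this stage. A level that has not opened after step $n_1$ is *closed*.

*Spending stage ($t>n_1$).* A total stake of $\theta:=(1-1/N)/n_2$ is available at each step. Each open level requests $\frac12(a-f(x_t))_+W_{t-1}^a$. Requests are served in increasing order of $a$, the last possibly in part, until $\theta$ is used up or all are served. Closed levels stake nothing.

**The level.** Place $z_0,\dots,z_n$ on a circle, with indices modulo $N$. Run the ledger once from each of the $N$ starting positions. For $a<1$, let

$$w_i^a(z):=\sum_{t=1}^N k_t^a(z_{i-t+1},\dots,z_{i-1};x_i) \tag{5}$$

be the total stake that level $a$ places on point $i$. Set $w_i^1:=1-\sum_{a<1}w_i^a$.

By Lemma A.1, $(w_i^a)_a$ is a probability vector. It does not depend on the label of point $i$. We draw the reported level $\alpha$ from $(w_0^a)_a$.

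**The set.** Let $\tilde s(x,y)=s(x,y)$ for $y\in H(x)$ and $\tilde s(x,y)=+\infty$ otherwise. For a candidate label $y$, put $z_0=(X_0,y)$ and compute the weights $w_i=w_i^\alpha(z)$ and scores $\tilde s_i=\tilde s(z_i)$. With one independent $U\sim\mathrm{Unif}[0,1]$, define

$$p(y):=\frac{\sum_{i=0}^n w_i\big(\mathbf 1\{\tilde s_i>\tilde s_0\}+U\,\mathbf 1\{\tilde s_i=\tilde s_0\}\big)}{\sum_{i=0}^n w_i},\qquad C:=\{y:p(y)>\alpha\}. \tag{6}$$

The weights depend on $y$ only through $\mathbf 1\{y\notin H(X_0)\}$. Hence $C$ is a threshold set of the score whenever it does not overflow, and $2N$ runs of the ledger suffice. The integrand in (4) is a polynomial of degree at most $N$, so the method takes polynomially many arithmetic operations.

### 4.2 THEORETICAL ANALYSIS

**Theorem 4.1 (Exact validity and size control).** *For every score, budget function and forecast, the following hold.*

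*(a) If $Z_0,\dots,Z_n$ are exchangeable, then $p(Y_0)$ is uniform on $[0,1]$ and independent of $\alpha$. In particular,*

$$\mathbb P(Y_0\notin C\mid\alpha)=\alpha .$$

*(b) For every calibration set and every test input, the probability of overflow, and hence of $|C|>\mathcal S(X_0)$, is at most $\beta$.*

*(c) Under exchangeability, the set $H(X_0)$, which always meets the budget, satisfies*

$$\mathbb E\big[(\mathbb P(B_0=1\mid\alpha)-\alpha)_+\big]\le\beta,\qquad \mathbb E[B_0/\alpha]\le1+\beta .$$

The proof is in Appendix A.1. Part (a) gives $\mathbb P(Y_0\in C)=1-\mathbb E[\alpha]$ with no correction term, and it gives the e-value guarantee with equality. It also survives any selection of test cases based on their own reported levels. Part (b) involves only the internal randomness of the method, so it holds under arbitrary distribution shift.

The trivial choice $\alpha=1$ is valid as well, so it remains to show that the level is accurate.

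**Assumption 4.2.** *The pairs $Z_0,\dots,Z_n$ are i.i.d.*

**Discussion of Assumption 4.2.** We need no continuity of scores, no regularity of set sizes and no bound on density ratios. Norms below are taken with respect to the law of $X_0$.

**Theorem 4.3 (Finite-sample accuracy).** *Under Assumption 4.2, let $\varepsilon:=\|f-\eta\|_3$ and*

$$\gamma:=3\varepsilon+6\sqrt{\frac{\log(N^3/\beta)}{n_1}},\qquad \bar v:=\max\{v\in[0,1]:\|(v-\eta)_+\|_2\le\gamma\}.$$

*Then*

$$\mathbb E|\alpha-\eta(X_0)|\le \|(\bar v-\eta)_+\|_1+10\varepsilon+8\Big(\frac{\log N}{n_2}\Big)^{1/3}+\frac2N. \tag{7}$$

*The first term is at most $\gamma$. For $n_2=\lfloor N/2\rfloor$, the error is therefore*

$$\mathcal O\Big(\varepsilon+(\log n/n)^{1/3}+\sqrt{\log(1/\beta)/n}\Big).$$

The proof is in Appendix A.2. In (7), $\beta$ enters only through the inputs with $\eta<\bar v$. The next theorem identifies this effect exactly.

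**Theorem 4.4 (Limit of the level).** *Fix a law satisfying Assumption 4.2. Suppose that*

$$n^{-1}\log(1/\beta_n)\to\rho\in(0,\infty),\qquad \|f_n-\eta\|_1\to0,\qquad n_2/n\to0,\qquad n_2/\log n\to\infty .$$

*Then*

$$\alpha-\max\{\eta(X_0),v_\rho\}\longrightarrow0\quad\text{in probability.}$$

The proof is in Appendix A.3. On $\mathcal X=\mathbb R^d$, nearest-neighbour regression on a growing training sample gives $\|f_n-\eta\|_1\to0$ in probability for every law (Stone, 1977). This suffices, by passing to subsequences.

## 5 OPTIMALITY VIA CHANGE OF MEASURE

### 5.1 METHODOLOGY

Given a law $P$, we form an alternative $Q$ by changing only $\eta$. We keep the law of $X$ and the law of $Y$ given $(X,B)$. Where the latter is undefined, we use the labels fixed in Section 2.

Lemma 3.2 restricts the levels that can be reported under $Q$. The likelihood ratio of the $n$ calibration points transfers this restriction to $P$. The argument allows the predictor to be tailored to $P$, so the bounds hold even when a perfect forecast is supplied.

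### 5.2 THEORETICAL ANALYSIS

**Theorem 5.1 (The floor is unavoidable).** *Fix any law satisfying Assumption 4.2.*

*(a) Every $0$-valid predictor reports $\alpha=1$ almost surely.*

*(b) If $n^{-1}\log(1/\beta_n)\to\rho\in(0,\infty)$, then every sequence of $\beta_n$-valid predictors satisfies $\mathbb P(\alpha\le v)\to0$ for all $v<v_\rho$.*

The proof is in Appendix A.4. In the setting of Theorem 4.4, let $\alpha$ be the level of Ledger-sCP and $\alpha'$ the level of any $\beta_n$-valid competitor. The two theorems give

$$|\alpha-\eta(X_0)|\le|\alpha'-\eta(X_0)|+o_P(1).$$

A single method is thus asymptotically the most accurate at almost every input, for every distribution.

**Theorem 5.2 (Finite-sample lower bounds).** *There are absolute constants $c,n_0>0$ with the following property. Let $n\ge n_0$ and $L:=\log(1/\beta)\in[2\log n,\,n]$, and let $X$ be uniform on $[0,1]$. Every $\beta$-valid predictor satisfies:*

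*(a) If $\eta\equiv\frac12$, then $\mathbb E|\alpha-\frac12|\ge c\sqrt{L/n}$.*

*(b) If $\eta(x)=x$, then*

$$\mathrm{Err}:=\mathbb E\big[|\alpha-\eta(X_0)|\,\mathbf 1\{\max(\alpha,X_0)\ge\tfrac15\}\big]\ge c\,(n\log n)^{-1/3}.$$

*(c) If $\eta(x)=x$ and the predictor is of split type, then $\mathrm{Err}\ge c\,(L/n)^{1/3}$.*

The proof is in Appendix A.5. When $f=\eta$, part (a) matches the dependence on $\beta$ in Theorem 4.3 up to a constant. Part (b) matches the other term up to a factor $(\log n)^{2/3}$.

## 6 COMPARISON WITH EXISTING METHODS

**Guarantees.** The table includes two calibration methods, applied to the binary outcome $B$.

| Method | Budget is met | Meaning of the level |
|---|---|---|
| Tunable-sCP (Anonymous, 2026) | asymptotically | coverage is $1-\mathbb E[\alpha]$ minus a correction |
| Backward CP (Gauthier et al., 2025; Liu et al., 2026) | always | $\mathbb E[\mathbf 1\{Y_0\notin C\}/\alpha]\le1$ |
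| Venn–Abers (Vovk & Petej, 2014) | always | of two values, the one selected by the unseen label is calibrated |
| Binning with confidence bounds (Gupta et al., 2020) | always | conservative given $\alpha$, on a $1-\beta$ fraction of calibration sets |
| Ledger-sCP | with probability at least $1-\beta$, for all data | $\mathbb P(Y_0\notin C\mid\alpha)=\alpha$ |

The binning guarantee implies (2) for events determined by $\alpha$ and the calibration set. This is all that the proof of Theorem 5.2(c) uses, so that bound applies to binning too.

**An example.** Let $X$ be uniform on $[0,1]$ and $f(x)=\eta(x)=x$. For $\beta=e^{-\sqrt n}$ and $n_2=\lfloor N/2\rfloor$, Theorem 4.3 gives $\bar v=\mathcal O(n^{-1/6})$ and an error of $\mathcal O((\log n/n)^{1/3})$. Every predictor of split type has error at least $cn^{-1/6}$.

For $\beta=e^{-\rho n}$, integration gives $I(v)=\frac12\big(\log\frac1{1-v}-v\big)$. A floor of $0.1$ corresponds to $\rho\approx0.0027$. At this exponent, Ledger-sCP asymptotically reports the exact conditional miscoverage on 90% of inputs, and $\mathrm{Err}\to0$. For predictors of split type, $\mathrm{Err}$ stays bounded away from zero.

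**Ideas taken from earlier work.** Step (6) is weighted conformal prediction (Tibshirani et al., 2019). Conditioning a conformal procedure on a selection event or on released information is known (Jin & Ren, 2025; Barber & Tibshirani, 2025), as is the use of cyclic shifts (Chernozhukov et al., 2018). Theorem 4.1(a) is an instance of that principle.

Update (3) is close to $\alpha$-investing (Foster & Stine, 2008) and to the accounting in randomized calibration (Foster & Vohra, 1998). The stake (4) mixes the bets of Kelly (1956) as in universal portfolios (Cover & Ordentlich, 1996). Kapralov & Panigrahy (2011) study prediction with exponentially small losses.

To our knowledge, the use of stakes as reporting probabilities to control overflow is new. So are the optimal floor and the separation from splitting.

## 7 CONCLUSION

A level chosen to meet a size budget can be an exact error probability. The budget must then be exceeded occasionally, but this can be made exponentially rare. The entire asymptotic price is a floor on the level, which we identified for every distribution.

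As in sCP, validity is marginal over the calibration data. It concerns one test point, and we do not prove independence of errors across test points. The lower bounds are relative to the given score. A factor $(\log n)^{2/3}$ remains open in one term of the finite-sample rate.

## A THEORETICAL PROOFS

### A.1 Proof of Exact Validity and Size Control – Theorem 4.1

**Lemma A.1.** *For every sequence $z$ and index $i$, the vector $(w_i^a(z))_a$ is a probability vector. For every level $a$,*

$$\sum_{i=0}^n w_i^a(z)\,(b_i-a)\le NW_0. \tag{8}$$

*Proof.* Let $a<1$. Since $\lambda^a\le1/(1-a)\le N$, we have $\xi_j^a\ge-1$. Until the level opens, (3) and (4) give

$$W_t^a=W_0\int_0^1\prod_{j\le t}(1+r\xi_j^a)\,dr>0. \tag{9}$$

A spending step risks at most half of the capital. Hence $W_N^a>0$ in every run.

Every nonzero earning stake is at most $\lambda^a(x_t)W_{t-1}^a\le N^{-3}$. The earning terms of (5), summed over $t$ and $a$, therefore total at most $1/N$. The spending terms total at most $n_2\theta=1-1/N$. Thus $w_i^1\ge0$.

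Now group the terms of $\sum_iw_i^a(a-b_i)$ by the starting position of their run. By (3), each run contributes $W_N^a-W_0\ge-W_0$. This proves (8) for $a<1$. For $a=1$, the left side of (8) is nonpositive. □

**Part (a).** Fix a level $a$ and $u\in[0,1]$, and write $w_i=w_i^a(Z)$. Let $p_i$ be the ratio in (6) with $\tilde s_i$ in place of the reference score $\tilde s_0$. Set $p_i=1$ if all weights vanish.

For fixed $Z$, apply the randomized probability integral transform to the discrete law with weights proportional to $w_i$. It gives

$$\sum_i w_i\,\mathbb P_U(p_i\le u)=u\sum_iw_i .$$

Rotating $Z$ rotates the pairs $(w_i,p_i)$, and the law of $Z$ is invariant under rotation. Therefore

$$\mathbb P(\alpha=a,\ p(Y_0)\le u)=\mathbb E[w_0\mathbf 1\{p_0\le u\}]=\frac1N\,\mathbb E\sum_iw_i\mathbf 1\{p_i\le u\}=u\,\mathbb E[w_0]=u\,\mathbb P(\alpha=a).$$

Since $Y_0\notin C$ exactly when $p(Y_0)\le\alpha$, part (a) follows.

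**Part (b).** Fix the calibration data, $X_0$ and a level $a$ with $w_0^a>0$. All candidates $y\notin H(X_0)$ have $b_0=1$ and give the same weights. They share the p-value $U\sum_iw_ib_i/\sum_iw_i$.The probability that $\alpha=a$ and the set overflows is thus

$$w_0\,\frac{\big(\sum_iw_i(b_i-a)\big)_+}{\sum_iw_ib_i}\le NW_0,$$

by (8) and the inequality $\sum_iw_ib_i\ge w_0$. Summing over levels gives at most $N^2W_0\le\beta$.

**Part (c).** By rotation invariance and (8), $\mathbb E[\mathbf 1\{\alpha=a\}(B_0-a)]\le W_0$ for each $a$. Summing positive parts gives the first bound. Dividing by $a\ge1/N$ and summing gives the second. □

### A.2 Proof of Finite-Sample Accuracy – Theorem 4.3

**Step 1: Reduction to one run.** Run the ledger on an i.i.d. sequence $(X_t,B_t)_{t\le N}$. At a spending step $t$, let $A_t$ equal $a<1$ with probability $k_t^a/\theta$, and equal $1$ with the remaining probability.

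In (5) with $i=0$, the arguments of the $t$-th term have the same law as at step $t$ of this run. The spending steps, with their unused stake assigned to level $1$, account for mass $n_2\theta=1-1/N$ of $(w_0^a)_a$. For any measurable $\psi$ with values in $[0,1]$, it follows that

$$\mathbb E\,\psi(\alpha,X_0)\le\frac1N+\frac1{n_2}\sum_{t>n_1}\mathbb E\,\psi(A_t,X_t). \tag{10}$$

Let $\hat v$ be the largest closed level, or $0$ if there is none. Let $c_t$ be the largest value that $A_t$ can take given the stakes, and put

$$\delta_t:=\big(c_t-\max\{f(X_t),\hat v\}\big)_+ .$$

Only levels above $f(X_t)$ make positive requests. Hence

$$f(X_t)\le A_t\le\max\{f(X_t),\hat v\}+\delta_t. \tag{11}$$

**Step 2: The spending stage.** Define $\Phi_t:=\sum_{a\text{ open}}\log W_t^a$. Open accounts begin this stage with capital at least $N^{-4}$. They end with at most $W_0+\sum_tk_t^a\le2$. Thus

$$\Phi_N-\Phi_{n_1}\le N\log(2N^4). \tag{12}$$

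Condition on the past and on $X_t$, and write $e:=|f(X_t)-\eta(X_t)|$. Consider an open level with $g:=a-f(X_t)>0$. It stakes a fraction $\ell\in[0,g/2]$ of its capital. Since $\log(1+u)\ge u-u^2$ for $u\ge-\frac12$, the expected increase of $\log W^a$ is at least

$$\ell\,(a-\eta(X_t))-\ell^2\ge\ell\,(g/2-e). \tag{13}$$

The right side is negative only when $g<2e$, and it is then at least $-e^2$. There are at most $2Ne+1$ such levels. Together they contribute at least $-2Ne^3-1$.

Suppose that $\delta_t>8e$. At least $N\delta_t/2-1$ levels lie in $[c_t-\delta_t/2,\,c_t)$. They exceed $\hat v$, so they are open. They lie below $c_t$, so they are served in full, with $\ell=g/2$. Each has $g\ge\delta_t/2>4e$, so by (13) each contributes at least $g^2/8\ge\delta_t^2/32$. Their total is at least $N\delta_t^3/64-1$.

If instead $\delta_t\le8e$, then $N\delta_t^3/64\le8Ne^3$. In both cases,

$$\mathbb E[\Phi_t-\Phi_{t-1}\mid\text{past},X_t]\ge N\delta_t^3/64-10Ne^3-2 .$$

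Sum over $t>n_1$ and use (12) to obtain

$$\frac1{n_2}\sum_{t>n_1}\mathbb E\,\delta_t^3\le64\Big(\frac{\log(2N^4)}{n_2}+10\varepsilon^3+\frac2N\Big)\le640\varepsilon^3+512\,\frac{\log N}{n_2}.$$

By Jensen's inequality,

$$\frac1{n_2}\sum_{t>n_1}\mathbb E\,\delta_t\le9\varepsilon+8\Big(\frac{\log N}{n_2}\Big)^{1/3}. \tag{14}$$

**Step 3: The earning stage.** Since $\xi_j^a\ge-1$, the polynomial $\prod_{j\le n_1}(1+r\xi_j^a)$ is a nonnegative combination of the polynomials $\binom{n_1}{k}r^k(1-r)^{n_1-k}$. Each of these is at most $1$ on $[0,1]$ and has integral $1/(n_1+1)\ge1/N$. The integral in (9) at $t=n_1$ is therefore at least $1/N$ times the maximum of its integrand. It follows that

$$a\text{ closed}\quad\Longrightarrow\quad\prod_{j\le n_1}(1+r\xi_j^a)<N/\beta\ \text{ for all }r\in[0,1]. \tag{15}$$

Fix a level $a\in(\bar v,1)$ and put $g:=(a-f)_+$. Then $\|g\|_2\ge\gamma-\varepsilon\ge2\varepsilon$. Take $r=a(1-a)/8$, so that $u_j:=r\xi_j^a=g(X_j)(a-B_j)/8$. By Cauchy–Schwarz,

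$$\mathbb E u_j\ge\frac{\|g\|_2^2-\varepsilon\|g\|_2}{8}\ge\frac{\|g\|_2^2}{16},\qquad \mathbb E u_j^2\le\frac{\|g\|_2^2}{64}.$$

For $u\ge-\frac12$ we have $(1+u)^{-1}\le1-u+2u^2$. Hence $\mathbb E(1+u_j)^{-1}\le1-\|g\|_2^2/32$. Markov's inequality and (15) give

$$\mathbb P(a\text{ closed})\le\frac N\beta\,e^{-n_1\|g\|_2^2/32}\le N^{-2}.$$

A union bound yields $\mathbb P(\hat v>\bar v)\le1/N$.

**Step 4: Conclusion.** By (11),

$$|A_t-\eta(X_t)|\le|f(X_t)-\eta(X_t)|+(\hat v-\eta(X_t))_++\delta_t .$$

Combining this with (10), (14) and Step 3 proves (7). Finally, $\|(\bar v-\eta)_+\|_1\le\|(\bar v-\eta)_+\|_2\le\gamma$. □

### A.3 Proof of the Limit of the Level – Theorem 4.4

**Step 1: All levels above the floor open.** Fix $v\in(v_\rho,1)$. If $v_\rho=1$, this step is unnecessary. We show that $\mathbb P(\hat v\ge v)\to0$.

For $0<a_1\le a\le a_2\le1$ with $a<1$, considering the two values of $B_j$ gives

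$$\xi_j^a\ge\zeta_j:=(1-B_j)\frac{(a_1-f_n(X_j))_+}{1-a_1}-B_j\frac{(a_2-f_n(X_j))_+}{a_2}.$$

When $f_n$ is replaced by $\eta$, the expectation of $\log(1+r\zeta_j)$ is

$$J(a_1,a_2,r):=\mathbb E\Big[(1-\eta)\log\Big(1+r\frac{(a_1-\eta)_+}{1-a_1}\Big)+\eta\log\Big(1-r\frac{(a_2-\eta)_+}{a_2}\Big)\Big].$$

The second term is bounded in absolute value by $|\eta\log\eta|$. By dominated convergence, $J$ is continuous on $(0,1)\times(0,1]\times[0,1]$.

For $a\in[v,1)$ we have $J(a,a,1)=I(a)>\rho$. Also, $v_\rho<1$ implies $\mathbb P(\eta<1)>0$, so $J(a_1,1,1)\to\infty$ as $a_1\to1$. By compactness, finitely many intervals $[a_1,a_2]$ with $0<a_1<1$ cover $[v,1]$, each having some $r<1$ with $J(a_1,a_2,r)>\rho$.

For each such interval, $\log(1+r\zeta_j)$ is bounded and is Lipschitz in $f_n(X_j)$. Its mean therefore tends to $J(a_1,a_2,r)$. By Chebyshev's inequality, so does its average over $j\le n_1$, in probability.

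Meanwhile $n_1^{-1}\log(N/\beta_n)\to\rho$. By (15), with probability tending to one, none of these finitely many intervals contains a closed level.

**Step 2: Conclusion.** Since $\|f_n-\eta\|_3^3\le\|f_n-\eta\|_1$, the right side of (14) tends to zero. Together with (10), (11) and Step 1, this gives

$$\eta(X_0)-o_P(1)\le\alpha\le\max\{\eta(X_0),v_\rho\}+o_P(1).$$

Ledger-sCP is $\beta_n$-valid by Theorem 4.1. Theorem 5.1(b), proved next, supplies the remaining bound $\alpha\ge v_\rho-o_P(1)$. □

### A.4 Proof that the Floor is Unavoidable – Theorem 5.1

Fix $v<v'<1$ with $v'>0$, and form $Q$ as in Section 5.1 with $\eta_Q=\max\{\eta,v'\}$. Lemma 3.2 with $E=\{\alpha\le v\}$ gives

$$Q(\alpha\le v)\le\frac{\beta}{v'-v}. \tag{16}$$

We have $dP/dQ\le1/(1-v')$ and $\mathbb E_P\log(dP/dQ)=I(v')$. Put $\Lambda_n:=\sum_{i=1}^n\log\frac{dP}{dQ}(Z_i)$. The test input and the internal randomness have the same law under $P$ and $Q$. Hence, for every $\ell$,

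$$P(\alpha\le v)\le P(\Lambda_n>\ell)+\frac{e^\ell\beta}{v'-v}.$$

For (a), set $\beta=0$, let $\ell\to\infty$, and then let $v\uparrow1$.

For (b), choose $v'\in(v,v_\rho)$, so that $I(v')<\rho$, and take $\ell=n(I(v')+\rho)/2$. The first term tends to zero by the law of large numbers. The second tends to zero exponentially. □

### A.5 Proof of the Finite-Sample Lower Bounds – Theorem 5.2

Let $G\in[0,1]$ be a function of the calibration data, $X_0$ and the internal randomness. By Cauchy–Schwarz,

$$(\mathbb E_PG)^2\le\mathbb E_QG\cdot\big(1+\chi^2(P\|Q)\big)^n. \tag{17}$$

**Part (a).** Let $h=\frac1{10}\sqrt{L/n}\le\frac1{10}$ and $\eta_Q\equiv\frac12+2h$. Then $\chi^2(P\|Q)\le20h^2$.

If $\mathbb E_P|\alpha-\frac12|\le h/2$, then $P(\alpha\le\frac12+h)\ge\frac12$. By (16) and (17),

$$\tfrac14\le\frac\beta h\,e^{20nh^2}\le10\sqrt n\,e^{-4L/5}\le10\,n^{-11/10}.$$

This is false for large $n$.

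**Common setup for parts (b) and (c).** Let $P$ have $\eta(x)=x$. Fix $h\le1/64$, and suppose that $\mathrm{Err}\le h/128$.

For $u\in[\frac14,\frac12]$, let $Q_u$ have $\eta_u(x)=x+h\,\mathbf 1\{|x-u|\le2h\}$. On the modified interval, both probabilities lie in $[\frac15,\frac45]$. Thus $\chi^2(P\|Q_u)$ and $\chi^2(Q_u\|P)$ are at most $25h^3$. Define

$$F_u:=\mathbf 1\{|\alpha-u|\le h,\ |X_0-u|\le2h\},\qquad G_u:=\mathbf 1\{|\alpha-u|\le h\}\,|\alpha-X_0| .$$

Then

$$\mathbf 1\{|\alpha-u|\le h\}\,(\eta_u(X_0)-\alpha)\ge hF_u-G_u. \tag{18}$$

By Markov's inequality, the event

$$\{|\alpha-X_0|\le h,\ X_0\in[\tfrac14+2h,\tfrac12-2h]\}$$

has $P$-probability at least $\frac14-4h-\frac1{128}\ge\frac16$. On this event, $F_u=1$ for an interval of values $u\in[\frac14,\frac12]$ of length $2h$. Also, $G_u$ vanishes unless $\alpha\ge\frac15$. Therefore

$$\int_{1/4}^{1/2}\mathbb E_PF_u\,du\ge\frac h3,\qquad \int_{1/4}^{1/2}\mathbb E_PG_u\,du\le2h\,\mathrm{Err}\le\frac{h^2}{64}. \tag{19}$$

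**Part (b).** Take $h=c_0(n\log n)^{-1/3}$. The log-likelihood ratio $\Lambda$ of $Q_u^n$ to $P^n$ is a sum of $n$ i.i.d. terms. Under either law, each term is bounded by $\mathcal O(h)$ and has mean and variance $\mathcal O(h^3)$.

Bernstein's inequality gives, under either law and with an absolute constant $c_1>0$,

$$\mathbb P(|\Lambda|>1)\le2e^{-c_1/(nh^3+h)}\le1/n,$$

provided $c_0$ is small and $n$ is large. Hence

$$\mathbb E_{Q_u}F_u\ge e^{-1}(\mathbb E_PF_u-1/n),\qquad \mathbb E_{Q_u}G_u\le e\,\mathbb E_PG_u+1/n .$$

By Lemma 3.2 and (18), $\beta\ge h\,\mathbb E_{Q_u}F_u-\mathbb E_{Q_u}G_u$ for every $u$. Integrating over $u$ and using (19) gives

$$\frac\beta4\ge\Big(\frac1{3e}-\frac e{64}\Big)h^2-\frac1{2n}\ge\frac{h^2}{13}-\frac1{2n}.$$

This is false for large $n$, because $\beta\le n^{-2}$ and $nh^2\to\infty$.

**Part (c).** Take $h=\frac1{64}(L/n)^{1/3}$. By (19), some $u$ satisfies $\mathbb E_P[hF_u-G_u]\ge h^2$.

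Let $\Gamma(R):=\mathbb E[hF_u-G_u\mid R]\le1$. This is the same function of $R$ under $P$ and $Q_u$, since the level uses only $(R,X_0)$ and the law of $X_0$ is unchanged.

Apply Lemma 3.2 under $Q_u$ to the event $\{\Gamma(R)>0,\ |\alpha-u|\le h\}$. With (18), it gives $\mathbb E_{Q_u}\Gamma_+\le\beta$. By (17),

$$h^4\le(\mathbb E_P\Gamma_+)^2\le\beta\,e^{25nh^3}\le e^{-0.99L}.$$

On the other hand, $L\ge2\log n$ gives $h^4\ge64^{-4}n^{-4/3}\ge64^{-4}e^{-2L/3}$. These two bounds are incompatible for large $n$. □
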